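# Sparse Self-Representation of Partially Shuffled Data Reveals the Cycles of the Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Slawski, Rahmani and Li detect mismatched pairs in linear regression by writing each predictor-response pair as a combination of the others with least $\ell_1$-norm. Mismatches are regarded as unstructured outliers, and only the norms of the representations are used. We ask what the representation of a mismatched pair looks like, and answer this for Gaussian data with sample size $n$ proportional to the number of predictors $d$. The coefficients approximate a Green's function of the permutation cycle through the pair. Their norm is, up to $O(1)$, a strictly increasing function of the length of that cycle. Consequently, with $h$ correct pairs and $m$ outcomes, the norms separate correct from mismatched pairs once $hm\gtrsim n^{3/2}\sqrt{\log n}$. This allows constant noise and far fewer than $d$ correct pairs. The condition is also necessary when $m/d$ is below a constant. In particular, the original algorithm needs a number of outcomes of exact order $\sqrt{d\log d}$.

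## 1 INTRODUCTION

Consider predictors $x_1,\dots,x_n\in\mathbb R^d$ and responses $y_1,\dots,y_n\in\mathbb R^m$ that were collected separately and then linked with errors. Without noise, the correctly linked pairs lie in a $d$-dimensional subspace. Slawski, Rahmani and Li [14] therefore treat the remaining pairs as outliers and detect them by sparse self-representation [3, 15].

Mismatches are unusual outliers, however. The response of one belongs to the predictor of another, so their errors cancel along each cycle of the permutation. We study whether the sparse representation exploits this cancellation.

**Model and Problem Statement.**
We observe $X\in\mathbb R^{n\times d}$ and
$$Y=\Pi XB+\sigma E\in\mathbb R^{n\times m},\tag{1}$$
where $\Pi_{i,\pi(i)}=1$ for an unknown permutation $\pi$. Let $\ell_i$ be the length of the cycle of $\pi$ through $i$. The mismatches form the set $S_*=\{i:\ell_i>1\}$, of size $k$, and $h=n-k$ pairs are correct.

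Put $D=d+m$, $z_i=(x_i,y_i)\in\mathbb R^D$, and $Z=[z_1,\dots,z_n]$. Let $Z^\circ$ be $Z$ with its columns normalized. Algorithm 1 of [14] computes
$$\widehat A\in\operatorname{argmin}\{\|A\|_1:\ Z^\circ=Z^\circ A,\ \operatorname{diag}A=0\},\qquad \mathsf{opt}_i=\|\widehat A_{:,i}\|_1,\tag{2}$$
where $\|A\|_1$ is the entrywise norm. It succeeds if the $d$ smallest scores $\mathsf{opt}_i$ belong to correct pairs. Our goal is to describe the scores and the matrix $\widehat A$.

**Main Challenges.**
In the regime we study, all scores have order $\sqrt n$, so bounds up to constant factors cannot distinguish them. Locating the threshold requires additive accuracy $o(\sqrt{\log n})$. Moreover, the target $z_i$ depends on the columns that represent it, and those columns depend on one another. This dependence can change the leading term of the score.

**Proposed Approach and Contributions.**
We reduce (2) to a one-parameter problem on the cycle through $i$. This gives three results.

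1. The score equals $F(\ell_i)+O_{\mathbb P}(1)$ for a deterministic, strictly increasing function $F$ (Theorem 1).
2. Column $i$ of $I-\widehat A$ is entrywise close to a hyperbolic cosine profile on that cycle (Theorem 2). If $hm$ is large enough, thresholding $\widehat A$ recovers all cycles without estimating $B$ (Corollary 1).
3. The scores separate when $hm\gtrsim n^{3/2}\sqrt{\log n}$, and this order is sharp for small $m/d$ (Theorem 3).

**Related Work.**
The closest result is Proposition 1 of [14], which is derived from Theorem 2.9 of Soltanolkotabi and Candès [15]. That theorem assumes independent outliers, no noise, and more than $d$ inliers. With its stated constants, it separates the scores only if $D$ is a large multiple of $d$, whereas here $D\le 2d$. The later paper [13] reports that the method needs $m\gtrsim d$ to perform well.

Sufficient conditions for leverage scores are given in [12]. The entries of a representation matrix are used for outlier detection in [17]. Neither analysis involves a permutation. Cycle decompositions appear in the information-theoretic analysis of shuffled regression [7].

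Among other estimators for (1), the guarantees in [13, 18] require $k/n$ to be below a constant. Tree counts need no correct pairs when $m=d$ and the correlation exceeds a fixed threshold [10]. Lattice reduction needs none when there is no noise [6].

Our proofs use Gordon's inequality [5, 16]. Its extension to dependent data in [8] requires the covariance to be a sum of Kronecker products of positive semidefinite matrices. We reach that form by an interpolation that differentiates a saddle value with respect to linear perturbations, a device also used in [2]. We pose the auxiliary problem over random vectors, as in [9].

## 2 APPROACH: REPRESENTATIONS ALONG CYCLES

Throughout, $X$ and $E$ are independent with i.i.d. $N(0,1)$ entries, $B$ has $m\le d$ orthonormal columns, and $\pi$ is fixed. For an arbitrary constant $\Gamma$, we assume
$$h\ge1,\qquad k\ge4D,\qquad n\le\Gamma d,\qquad 0\le\sigma\le\Gamma.\tag{3}$$
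Positive constants $c,C$ depend only on $\Gamma$ and may change between occurrences, and $n$ is sufficiently large. We write
$$\rho=(1+\sigma^2)^{-1/2},\qquad \gamma=hm/n^2,\qquad \eta=n^{-1/4}\sqrt{\log n}.$$

Cycles already appear in the sparsest representation.

**Proposition 1.** *Let $\sigma=0$ and $h\ge d+1$. Almost surely, the least number of other pairs whose span contains $z_i$ is $d+\min\{\ell_i-1,m\}$.*

Thus a mismatch needs the $d+m$ points anticipated in [14] exactly when its cycle is longer than $m$.

**The cost of a residual.**
Let $M=(\Pi+\Pi^\top)/2$. For $b\in\{0,+,-\}$, define
$$K_0=I,\quad K_\pm=I\pm\rho M,\quad n_0=d-m,\quad n_\pm=m,\quad q_b(v)=v^\top K_bv.$$
The index $0$ is omitted if $m=d$. Let $\xi_b=K_b^{1/2}\zeta_b$, where the $\zeta_b$ are independent standard Gaussian vectors in $\mathbb R^n$. For $v\in\mathbb R^n$, set
$$\psi(v)=\inf_w\Big\{\mathbb E\|w\|_1:\ \sqrt{n_b\big(q_b(v)+\mathbb Eq_b(w)\big)}\le\mathbb E\langle\xi_b,w\rangle\ \text{ for all }b\Big\},\tag{4}$$
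where $w$ ranges over square-integrable $\mathbb R^n$-valued functions of $\zeta=(\zeta_b)$. The value depends on $v$ only through
$$N=\|v\|_2^2,\qquad \mathcal E=v^\top(I-M)v=\tfrac12\sum_j(v_j-v_{\pi(j)})^2,$$
because $q_0(v)=N$ and $q_\pm(v)=(1\pm\rho)N\mp\rho\mathcal E$. Write $\psi(v)=\Psi(N,\mathcal E)$. These formulas define $\Psi$ for all $0\le\mathcal E\le2N$. By homogeneity, $\Psi(N,\mathcal E)=\sqrt N\,\varphi(\mathcal E/N)$ for a function $\varphi$ on $[0,2]$.

**Lemma 1.** *The function $\Psi$ is continuous and nondecreasing in each argument, and $c\sqrt n\le\varphi\le C\sqrt n$. For $0\le e\le e'\le1$,*
$$\varphi(e')-\varphi(e)\ge c\gamma\sqrt n\,(e'-e).$$
*If $m\le cd$, then also $\varphi(1)-\varphi(0)\le C\gamma\sqrt n$.*

**Profiles.**
Fix $i$ and let $\ell=\ell_i$. For $p\in[0,1]$, let $v^{i,p}$ vanish off the cycle of $i$, and put
$$v^{i,p}_{\pi^t(i)}=\frac{p^t+p^{\ell-t}}{1+p^\ell},\qquad 0\le t<\ell.\tag{5}$$
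For $p=e^{-\kappa}$ with $\kappa>0$, this equals $\cosh(\kappa(\ell/2-t))/\cosh(\kappa\ell/2)$. It is the Green's function of $(\cosh\kappa)I-M$, normalized at $i$. Define
$$F(\ell)=\min_{0\le p\le1}\psi(v^{i,p}).$$
The values $N,\mathcal E$ of a profile depend only on $(\ell,p)$. Keeping $\Psi$ fixed, this defines $F(\ell)$ for every $\ell\ge1$. We have $F(1)=\varphi(0)$ and $c\sqrt n\le F(\ell)\le\varphi(1)$.

**Lemma 2.**

*(i) For every $v$ with $v_i=1$, some $p$ satisfies $\psi(v)^2\ge\psi(v^{i,p})^2+cn\|v-v^{i,p}\|_2^2$. In particular, $F(\ell)=\min_{v_i=1}\psi(v)$.*

*(ii) $\|v^{i,p}\|_1\le2\|v^{i,p}\|_2^2$.*

*(iii) If $\ell\ge2$ and $\psi(v^{i,p})\le F(\ell)+c\gamma^2\sqrt n$, then $p\ge c\gamma$.*

We can now describe the solution of (2).

**Theorem 1.** *For every $i$ and $1\le t\le c\sqrt n$,*
$$\mathbb P\big(|\mathsf{opt}_i-F(\ell_i)|>Ct\big)\le Ce^{-t^2}.$$
*Moreover, $F(2)-F(1)\ge c\gamma\sqrt n$, and $F(\ell+1)-F(\ell)\ge(c\gamma)^{\ell+1}\sqrt n$ for all $\ell\ge1$.*

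**Theorem 2.** *With probability at least $1-n^{-10}$, the following holds for every minimizer $\widehat A$ and every $i$. There is $p_i\in[0,1]$ such that*
$$\max_{j\ne i}\big|\widehat A_{ji}+v^{i,p_i}_j\big|\le C_1\eta,$$
*where $C_1$ depends only on $\Gamma$. If $\ell_i\ge C$, then $p_i\le1-c$. If $\ell_i\ge2$ and $\gamma\ge C\eta$, then $p_i\ge c\gamma$.*

When $h$ and $m$ are proportional to $n$, the scores therefore distinguish the cycle lengths $1,2,\dots,\lfloor c\log n\rfloor$. Each mismatch also has negative coefficients of constant size on its cycle neighbors.

**Rationale.**
Replacing $z_i$ by a local combination $Zv$ with $v_i=1$ costs $O(1)$. Representing $Zv$ by the bulk of the data then costs about $\psi(v)\asymp\sqrt n$. Here $N$ measures the size of $Zv$, and $\mathcal E$ measures its mismatch error. By Lemma 1, correct pairs in the bulk make it advantageous to reduce $\mathcal E$. The profiles (5) give the optimal trade-off between the two quantities. This mechanism does not require the correct pairs to span a subspace, or even to lie in one.

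## 3 IDENTIFYING THE CORRECT PAIRS

**Theorem 3.**

*(a) If $hm\ge Cn^{3/2}\sqrt{\log n}$, then with probability at least $1-n^{-10}$,*
$$\max_{i\notin S_*}\mathsf{opt}_i<\min_{i\in S_*}\mathsf{opt}_i.$$

*(b) If $m\le cd$ and $hm\le cn^{3/2}\sqrt{\log n}$, then with probability $1-o(1)$, some mismatch has a smaller score than all but $o(h)$ of the correct pairs.*

Algorithm 1 of [14] needs $h\ge d$ in order to select $d$ correct pairs. Given this, it succeeds with high probability if $m\ge C\sqrt{d\log d}$, and it fails with high probability if $m\le c\sqrt{d\log d}$.

Separation itself continues well beyond the limit $k=n-d$ considered in [14]. For $m\asymp d$, it suffices that $h\ge C\sqrt{n\log n}$. These conclusions hold for the tuning-free program (2) at any constant noise level.

## 4 PERMUTATION RECOVERY

The cycles can be read directly from the representation matrix.

**Corollary 1.** *Suppose $hm\ge Cn^{7/4}\sqrt{\log n}$. Join $i$ and $j$ whenever $|\widehat A_{ji}|>C_1\eta$. With probability at least $1-n^{-10}$:*

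*(i) The connected components of this graph are the cycles of $\pi$.*

*(ii) If $\ell_i\ge C$, the two entries of largest magnitude in column $i$ are at $\pi(i)$ and $\pi^{-1}(i)$.*

*(iii) If $\sigma=0$ and $\pi$ has at least $d$ cycles, least squares on the sums of the pairs over each component returns $B$ exactly.*

Part (iii) counts cycles rather than correct pairs, so it can apply when $h<d$. To recover the whole permutation, we evaluate the matching statistic of Zhang and Li [18] using the detected pairs.

**Corollary 2.** *Assume the condition of Theorem 3(a), and let $h$ be known. Let $\bar B$ be the average of $x_ly_l^\top$ over the $h$ indices with smallest scores. Match each remaining $i$ to the remaining $j$ that maximizes $x_j^\top\bar By_i$. This recovers $\pi$ with probability $1-o(1)$.*

## 5 CONCLUSION

Program (2) was designed to recognize a subspace, but its solution also records the cycles of the permutation. Describing that solution determines how many outcomes the method needs.

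Our results assume Gaussian data, a permutation chosen independently of the data, and the regime (3). We have not shown that the minimizing $p$ is unique, or that the separation condition is necessary when $m/d$ exceeds a small constant. The iterative refinement proposed in [14] is not covered by Theorem 3(b) and might need fewer outcomes.

## Appendix

As in [11], we use a subset of mutually nonadjacent mismatches. Taking $\lfloor\ell/2\rfloor$ alternate vertices from each nontrivial cycle gives $\mathcal I\subset S_*$ with $M_{\mathcal I\mathcal I}=0$ and $|\mathcal I|\ge k/3\ge4D/3$. The $z_j$, $j\in\mathcal I$, are independent nondegenerate Gaussian vectors. We write $\mathbf e_i$ for the $i$th coordinate vector.

### Proof of Proposition 1

Any $D$ pairs from $\mathcal I\setminus\{i\}$ span $\mathbb R^D$ almost surely. Also, the sum of the pairs on the cycle of $i$ lies in $\{(x,B^\top x):x\in\mathbb R^d\}$. This subspace is spanned by $d$ correct pairs other than $i$. These two facts give the upper bound.

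Fix $S$ with $|S|\le D$. If $w$ and $\Pi^\top w$ are linearly independent, then $Zw=0$ imposes $D$ independent linear conditions on $X$. The solutions $(w,X)$ with such a unit vector $w$ supported in $S$ form a manifold of dimension $|S|-1+nd-D<nd$. Its projection to $X$ is a null set.

Almost surely, therefore, every kernel vector with support $S\ni i$ satisfies $\Pi^\top w=\pm w$. Then $S$ is a union of cycles, and each cycle contributes at most one dimension to either eigenspace. Since $X^\top$ is almost surely injective on each fixed subspace of dimension at most $d$, the set $S$ contains at least $d+1$ cycles. Hence $|S|\ge\ell_i+d$. ∎

### Proof of Lemma 1

Write $s_b$ for $q_b(v)$ in (4).

*Step 1: feasibility and size.* Let $w^\sharp$ vanish off $\mathcal I$, with
$$w^\sharp_j=\frac{20}{|\mathcal I|\sqrt D}\sum_b\sqrt{n_b+D/9}\;\xi_{b,j},\qquad j\in\mathcal I.$$
The variables $\xi_{b,j}$ here are independent standard Gaussians. We have $\sum_b(n_b+D/9)\le|\mathcal I|$ and $\sqrt{n_b+D/9}-\sqrt{n_b}\ge\sqrt D/20$. It follows that
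$$\mathbb E\|w^\sharp\|_1\le20,\qquad \mathbb E\langle\xi_b,w^\sharp\rangle-\sqrt{n_b\mathbb Eq_b(w^\sharp)}\ge1.$$
Thus (4) satisfies Slater's condition. Adding a multiple of $w^\sharp$ to any $w$ and using Minkowski's inequality gives
$$\Psi\le\mathbb E\|w\|_1+20\max_b\Big(\sqrt{n_b(s_b+\mathbb Eq_b(w))}-\mathbb E\langle\xi_b,w\rangle\Big)_+.\tag{6}$$
In particular, $\Psi\le C\sqrt{nN}$, and $\Psi$ is Lipschitz in $(\sqrt{s_b})$.

Let $w$ be feasible. Use constraint $0$ if $m\le d/2$, and add the other two constraints otherwise. Since $K_++K_-=2I$, there is a standard Gaussian vector $g$ such that, for all $t>0$,
$$\sqrt{\tfrac d2(N+\mathbb E\|w\|_2^2)}\le\mathbb E\langle g,w\rangle\le t\,\mathbb E\|w\|_1+\sqrt{n\,\mathbb E(|g_1|-t)_+^2}\sqrt{\mathbb E\|w\|_2^2}.$$
A large constant $t$ yields
$$\sqrt{N+\mathbb E\|w\|_2^2}\le C\,\mathbb E\|w\|_1/\sqrt n.\tag{7}$$
Hence $\Psi\ge c\sqrt{nN}$, and a minimizer exists by weak compactness.

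Every $s_b$ is nondecreasing in $N$, so $\Psi$ is too. By (6) and (7), $\Psi$ is also continuous in $\rho$. It therefore suffices to prove the remaining claims for $\rho<1$, with constants uniform as $\rho\uparrow1$.

*Step 2: optimality conditions.* Take $(N,\mathcal E)=(1,e)$. Let $w$ be a minimizer, with Lagrange multipliers $r_b\ge0$. Put
$$\tau_b^2=s_b+\mathbb Eq_b(w),\quad \beta_b=r_b\sqrt{n_b}/\tau_b,\quad \Lambda=\sum_b\beta_bK_b,\quad \xi=\sum_br_b\xi_b.$$
The multipliers do not all vanish, since $w=0$ is infeasible. Thus $\Lambda$ is positive definite and $\xi$ has a density.

Stationarity says that $\xi-\Lambda w\in\partial\|w\|_1$ almost surely. Equivalently, $w$ minimizes $\|w\|_1+\frac12w^\top\Lambda w-\langle\xi,w\rangle$. It is a Lipschitz function of $\xi$. Almost everywhere, its Jacobian is $(\Lambda_{TT})^{-1}$ on its support $T$, padded with zeros. Gaussian integration by parts gives
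$$\mathbb E\langle\xi_b,w\rangle=r_b\,\mathbb E\operatorname{tr}\big((K_b)_{TT}(\Lambda_{TT})^{-1}\big).$$
Feasibility forces every $r_b>0$. All constraints are therefore tight, and
$$n_b=\beta_b\,\mathbb E\operatorname{tr}\big((K_b)_{TT}(\Lambda_{TT})^{-1}\big).\tag{8}$$

Suppose $w'$ is feasible for parameters $s'$, and define $\tau'_b$ accordingly. Then
$$\mathbb E\|w'\|_1\ge\mathbb E\langle\xi-\Lambda w,w'\rangle\ge\sum_b\beta_b\big(\tau_b\tau_b'-\mathbb E\,w^\top K_bw'\big)\ge\sum_b\beta_b\sqrt{s_bs_b'}.$$
The last step is Cauchy–Schwarz, and equality holds throughout at $(w',s')=(w,s)$. Consequently, wherever the Lipschitz function $\varphi$ is differentiable,
$$\varphi(e)=\sum_b\beta_bs_b=\alpha+\beta e,\qquad \varphi'(e)=\beta/2,\tag{9}$$
where $\beta=\rho(\beta_--\beta_+)$, $\bar\beta=\sum_b\beta_b$, and $\alpha=\bar\beta-\beta$.

*Step 3: the sign of $\beta$.* Let $\nu$ be the expected counting measure of the eigenvalues of $\rho M_{TT}$. Put $a_0(x)=1$, $a_\pm(x)=1\pm x$, $\omega_b=\beta_b/\bar\beta$, and $u=\omega_--\omega_+$. Then $\beta=\rho\bar\beta u$, and (8) becomes
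$$n_b=\omega_b\int\frac{a_b(x)}{1-ux}\,d\nu(x).\tag{10}$$
Summing over $b$ shows that $\nu$ has mass $D$. Only correct pairs contribute to the diagonal of $M$, so
$$\mu:=\int x\,d\nu=\rho\,\mathbb E|T\setminus S_*|>0.$$

Consider the convex function
$$t\mapsto\int\log\Big(\sum_be^{t_b}a_b(x)\Big)d\nu(x)-\sum_bn_bt_b,$$
a scaling potential of the kind used in [1]. By (10), it is minimized at $t_b=\log\omega_b$. At $t_b=\log(n_b/D)$, its gradient is $(0,m\mu/D,-m\mu/D)$. The tangent inequality at this point gives $\log(\omega_+/\omega_-)\le0$. Hence $u\ge0$, and $\varphi$ is nondecreasing.

Let $\mu'=\int x(1-ux)^{-1}d\nu=\mu+u\int x^2(1-ux)^{-1}d\nu\ge\mu$. Equation (10) gives
$$m/\omega_+=D+(1+u)\mu',\qquad m/\omega_-=D-(1-u)\mu'.\tag{11}$$
Therefore
$$u\ge\frac mD-\frac m{D+\mu}\ge\frac{m\mu}{2D^2}.\tag{12}$$

*Step 4: the lower bound.* Let $e\le1$. By (9), either $\beta\ge c\sqrt n$, which suffices, or $\alpha\ge c\sqrt n$. Assume the latter.

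Since $\tau_b^2\ge s_b\ge a_b(\rho)/2$ and $\alpha=\sum_b\beta_ba_b(\rho)$, a correct index $j$ has
$$\operatorname{Var}\xi_j=\sum_br_b^2a_b(\rho)\ge\frac1{2n}\sum_b\beta_b^2a_b(\rho)^2\ge\frac{\alpha^2}{6n}\ge c.$$
Row $j$ of $\Lambda$ has no off-diagonal entries, so $j\in T$ exactly when $|\xi_j|>1$. Thus $\mu\ge ch$. Now (12) and $\bar\beta\ge\alpha$ give $\beta\ge c\gamma\sqrt n$. Integrating (9) proves the bound.

*Step 5: the upper bound.* By (9), $c\sqrt n\le\sum_br_b\sqrt{n_bs_b}$. Hence $\operatorname{Var}\xi_j=\sum_br_b^2\ge c$ for $j\in S_*$. If $|\xi_j|>1$, stationarity forces one of $j,\pi(j),\pi^{-1}(j)$ into $T$. Thus $D-\mu\ge\mathbb E|T\cap S_*|\ge cn$.

By (10), $\omega_-\le2m/(D-\mu)\le Cm/n$, which is at most $1/8$ if $m\le cd$. Then $\mu'\le\mu+2uD$, and (11) gives
$$u=2\omega_+\omega_-\mu'/m\le2\omega_-\mu/D+u/2.$$
Since $\mu\le h$, we obtain $u\le C\gamma$. Finally, $\omega_0\ge3/4$ and $\beta_0\le\varphi(e)$, so $\bar\beta\le C\sqrt n$. Hence $\beta\le C\gamma\sqrt n$. ∎

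### Proof of Lemma 2

The argument uses only the properties of $\Psi$ in Lemma 1. It therefore also applies to a cycle whose length does not occur in $\pi$. Write $v^p=v^{i,p}$.

For $p=e^{-\kappa}\in(0,1)$, put $\lambda=\cosh\kappa-1$ and $f=\sinh\kappa\,\tanh(\kappa\ell/2)$. Substitution gives $((1+\lambda)I-M)v^p=f\mathbf e_i$. Thus, whenever $v_i=1$,
$$(\lambda N+\mathcal E)(v)=f+(\lambda N+\mathcal E)(v-v^p).\tag{13}$$
So $f$ is the minimum of the left side, and the envelope theorem gives
$$N(v^p)=\frac{df}{d\lambda}\ge\frac{f\cosh\kappa}{\sinh^2\kappa}\ge\frac f{2\lambda}.\tag{14}$$
Summing the coordinates of the equation for $v^p$ gives $\|v^p\|_1=f/\lambda$. This proves (ii), the cases $p=0,1$ being immediate.

For (i), first suppose $\ell=1$ or $\mathcal E(v)\ge N(v)$. Then $\psi(v)^2\ge N(v)\psi(\mathbf e_i)^2$, so $p=0$ works. If $\mathcal E(v)=0$, then $v$ is constant on each cycle and $p=1$ works. Otherwise, by continuity, some $p\in(0,1)$ gives $v^p$ the same ratio $\mathcal E/N$ as $v$. By (13) and (14),
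$$\frac{\psi(v)^2}{\psi(v^p)^2}=\frac{(\lambda N+\mathcal E)(v)}f\ge1+\frac{\|v-v^p\|_2^2}{2N(v^p)}.$$
The claim follows from $\psi(v^p)^2\ge cnN(v^p)$.

For (iii), the hypothesis gives $N(v^p)\le C$. Suppose $p\le y/2$, where $y=c'\gamma$ and $c'$ is small. The coordinate at $\pi(i)$ is then at most $y$. Increase it by $y$. This increases $N$ by at most $3y^2$ and increases $N-\mathcal E=\sum_jv_jv_{\pi(j)}$ by at least $y$. Hence $\mathcal E/N\in[0,1]$ decreases by at least $cy$.

By Lemma 1, $\psi$ decreases by at least $\sqrt n(c\gamma y-Cy^2)\ge c''\gamma^2\sqrt n$. This contradicts (i) if the constant in the hypothesis is below $c''$. ∎

### Comparison with the Deterministic Problem

Let $B_\perp$ complete $B$ to an orthogonal matrix. Let $G$ have row blocks
$$G_0=(XB_\perp)^\top,\qquad G_\pm=(XB\pm\rho Y)^\top/\sqrt2.$$
Then $\ker G=\ker Z$. Put $\bar z^2=d+m(1+\sigma^2)$. Outside an event of probability $e^{-cn}$, the following hold.

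- **(G1)** For every $i$ and $a\in\mathbb R^D$, some $w$ satisfies $w_i=0$, $Gw=a$, and $\|w\|_1\le C\|a\|_2$.
- **(G2)** Every $w\in\ker G$ satisfies $\|w\|_2\le C\|w\|_1/\sqrt n$.
- **(G3)** All $\|z_j\|_2/\bar z$ lie in $[1/2,2]$, and $\sum_j(\|z_j\|_2-\bar z)^2\le Cn$.

For (G1), the columns in $\mathcal I\setminus\{i\}$ form a standard Gaussian matrix with smallest singular value at least $c\sqrt n$. Property (G2) follows from the Garnaev–Gluskin bound [4]: with probability $1-e^{-cd}$, every $w\in\ker X^\top$ has $\|w\|_2\le C\sqrt{\log(en/d)/d}\,\|w\|_1$. Property (G3) is Gaussian concentration.

Setting $w_j=-A_{ji}\|z_i\|_2/\|z_j\|_2$ for $j\ne i$ turns column $i$ of (2) into
$$\mathsf{opt}_i=\min\Big\{\sum_{j\ne i}|w_j|\frac{\|z_j\|_2}{\|z_i\|_2}:\ Gw=0,\ w_i=1\Big\}.\tag{15}$$
Let $V_i$ be the minimum of $\|w\|_1$ under the same constraints. Under (G1)–(G3), the minimizers of both problems have $\ell_1$-norm $O(\sqrt n)$, and hence bounded $\ell_2$-norm. Fix a constant $R\ge20$ that exceeds twice this bound and the constant in (G1).

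For a nonempty compact convex set $\mathcal C\subset\{\|w\|_2\le R\}$, define
$$P_{\mathcal C}=\min_{w\in\mathcal C}\ \|w\|_1+R\sum_b\|G_bw\|_2,$$
$$Q_{\mathcal C}=\min_{w\in\mathcal C}\ \|w\|_1+R\sum_b\big(\sqrt{n_bq_b(w)}-\langle\xi_b,w\rangle\big)_+.$$
Both are $C$-Lipschitz functions of standard Gaussian variables. For $\mathcal C_r=\{w_i=1,\ \|w\|_2\le r\}$, properties (G1)–(G3) imply
$$P_{\mathcal C_R}=P_{\mathcal C_{R/2}}=V_i.\tag{16}$$

**Lemma 3.** $|\mathbb EP_{\mathcal C}-\mathbb EQ_{\mathcal C}|\le C$.

*Proof.* Let $\widetilde G$ have independent rows, those of block $b$ having law $N(0,K_b)$. We first replace $G$ by $\widetilde G$.

Direct calculation shows that $G^\top\theta$ and $\widetilde G^\top\theta$ both have covariance $\sum_b\|\theta_b\|_2^2K_b$. Likewise, $Gw$ and $\widetilde Gw$ both have block diagonal covariance with blocks $q_b(w)I_{n_b}$.

Let $\Theta=\{\theta:\|\theta_b\|_2\le R\text{ for all }b\}$. Up to an additive $O(1)$, $P_{\mathcal C}$ equals
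$$V(G)=\min_w\max_\theta\ f_1(w)-f_2(\theta)+\langle\theta,Gw\rangle.$$
Here $f_1=\|w\|_1+\frac12\|w\|_2^2$ on $\mathcal C$, $f_2=\frac12\|\theta\|_2^2$ on $\Theta$, and both are infinite elsewhere. Mollifying their convex conjugates changes $f_1,f_2$ by an arbitrarily small uniform amount. It preserves their domains and their $1$-strong convexity. By the implicit function theorem, it makes the saddle point $(w,\theta)$ smooth in $G$ and in linear perturbations.

Add $\langle a,w\rangle+\langle a',\theta\rangle$ to the objective, and let $H$ be the Hessian of the saddle value in $(a,a')$ at zero. The gradient of that value is the saddle point, which is $1$-Lipschitz by strong convexity. Hence $\|H\|_{\rm op}\le1$.

To first order, a perturbation $\Delta$ of $G$ acts on the saddle equations as $(a,a')=(\Delta^\top\theta,\Delta w)$. The second derivative of $V$ in direction $\Delta$ is therefore the quadratic form of $H$ at this vector. Gaussian interpolation gives
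$$\frac d{dt}\mathbb EV\big(\sqrt t\,G+\sqrt{1-t}\,\widetilde G\big)=\tfrac12\mathbb E\operatorname{tr}\big(H(\Sigma-\widetilde\Sigma)\big).$$
Here $\Sigma$ and $\widetilde\Sigma$ are the covariances of $(\Delta^\top\theta,\Delta w)$, with $(w,\theta)$ held fixed, when $\Delta$ is an independent copy of $G$ or $\widetilde G$.

Their diagonal blocks agree. The covariance of either random matrix is a sum of at most three Kronecker products of matrices of bounded norm. Each product contributes a rank-one matrix of norm $O(R^2)$ to the off-diagonal block. Thus $\Sigma-\widetilde\Sigma$ has nuclear norm $O(1)$, and the replacement costs $O(1)$.

We next use Gordon's inequality [5, 16]. Let $W,g,g',g''$ be an independent standard Gaussian matrix, two vectors, and a scalar. For continuous $a(x),a'(y),\phi(x,y)$ on compact sets,
$$\mathbb E\min_x\max_y\big[\langle a',Wa\rangle+g''\|a\|_2\|a'\|_2+\phi\big]\ge\mathbb E\min_x\max_y\big[\|a\|_2\langle g',a'\rangle+\|a'\|_2\langle g,a\rangle+\phi\big].$$
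Apply this successively to the blocks of $\min_{\mathcal C}\max_\Theta\|w\|_1+\langle\theta,\widetilde Gw\rangle$, with $a=K_b^{1/2}w$ and $a'=\theta_b$. Then exchange minimum and maximum in that problem and apply it to the negative. Each $g''$ term costs $O(1)$. With
$$L=\|w\|_1+\sum_b\Big(\sqrt{q_b(w)}\langle g'_b,\theta_b\rangle-\|\theta_b\|_2\langle\xi_b,w\rangle\Big),$$
we obtain
$$\mathbb E\min_w\max_\theta L-C\le\mathbb EP_{\mathcal C}\le\mathbb E\max_\theta\min_wL+C\le\mathbb E\min_w\max_\theta L+C.$$
Maximize over $\theta$ and replace $\|g_b'\|_2$ by $\sqrt{n_b}$, at expected cost $O(1)$. The result is $Q_{\mathcal C}$. ∎

The next lemma avoids the logarithmic loss of a net argument.

**Lemma 4.** *Let $f(t,\zeta)$ be finite, convex and lower semicontinuous in $t$ on a compact convex set of dimension at most four. Suppose it is $L$-Lipschitz in the standard Gaussian vector $\zeta$. Then $\min_t\mathbb Ef\le\mathbb E\min_tf+CL$, with an absolute constant $C$.*

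*Proof.* Partial minimization preserves the hypotheses. By fixing one coordinate at a time, it suffices to treat an interval.

Normalize the continuous convex function $\bar f=\mathbb Ef$ to have minimum $0$, attained at $t_*$. Put $\delta=10L$ and $[t_0,t_1]=\{\bar f\le3\delta\}$. Each $f(t,\cdot)$ has variance at most $L^2$. With probability at least $0.96$, therefore, $|f-\bar f|\le\delta$ at $t_0$, $t_1$, their midpoint, and $t_*$.

On this event, $f\le4\delta$ on $[t_0,t_1]$. Convexity and reflection about the midpoint give $f\ge-6\delta$ there. If the domain extends past $t_1$, then $f(t_1)\ge2\delta\ge f(t_*)$, so $f\ge2\delta$ beyond $t_1$. The same holds before $t_0$. Thus $\min f\ge-6\delta$ with probability at least $0.96$. Since $\min f$ has variance at most $L^2$, its mean is at least $-7\delta$. ∎

**Lemma 5.** *We have $\mathbb EP_{\mathcal C}\ge\min_{\mathcal C}\psi-C$ and $\mathbb EP_{\mathcal C_R}\le F(\ell_i)+C$.*

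*Proof.* By Lemma 3, we may replace $P$ by $Q$.

For the lower bound, let
$$Q(t)=\min\Big\{\|w\|_1+R\sum_b(\sqrt{n_b}\,t_b-\langle\xi_b,w\rangle)_+:\ w\in\mathcal C,\ \sqrt{q_b(w)}\le t_b\Big\}.$$
The feasible $t$ with coordinates in $[0,2R]$ form a deterministic compact convex set. On it, $Q(t)$ is convex and lower semicontinuous, with minimum $Q_{\mathcal C}$. Lemma 4 gives a deterministic $t$ with $\mathbb EQ(t)\le\mathbb EQ_{\mathcal C}+C$.

Let $w(\zeta)$ attain $Q(t)$. Put $v=\mathbb Ew\in\mathcal C$ and $w^\circ(\zeta)=(w(\zeta)-w(-\zeta))/2$. Then
$$\mathbb E\|w^\circ\|_1\le\mathbb E\|w\|_1,\qquad \mathbb E\langle\xi_b,w^\circ\rangle=\mathbb E\langle\xi_b,w\rangle,\qquad q_b(v)+\mathbb Eq_b(w^\circ)\le t_b^2.$$
Jensen's inequality and (6) give $\psi(v)\le\mathbb EQ(t)$, as required.

For the upper bound, take $r_b\in[0,R]$ and $r'\in\mathbb R$, and set
$$\mathcal L(w)=\|w\|_1+\sum_br_b\big(\sqrt{n_bq_b(w)}-\langle\xi_b,w\rangle\big)+r'(1-w_i),\qquad \mathcal L_*=\min_{\|w\|_2\le R}\mathcal L(w).$$
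The minimax theorem gives $Q_{\mathcal C_R}=\sup_{r,r'}\mathcal L_*$. Apply Lemma 4 to $-\mathcal L_*$, with $r'$ in a sufficiently large interval. This gives deterministic multipliers with $\mathbb E\mathcal L_*\ge\mathbb EQ_{\mathcal C_R}-C$.

Both penalized values in (16) always lie in $[0,1+C\|z_i\|_2]$, so their expectations differ by $o(1)$. By Lemma 3, $\delta=Q_{\mathcal C_{R/2}}-\mathcal L_*\ge0$ has mean $O(1)$. It is $C$-Lipschitz, so $\mathbb E\delta^2\le C$.

A minimizer $w^0$ for $Q_{\mathcal C_{R/2}}$ has $\mathcal L(w^0)\le\mathcal L_*+\delta$. If $\|w\|_2>R$ and $s=R/(2\|w\|_2)$, then $(1-s)w^0+sw$ has norm at most $R$. Convexity therefore gives
$$\mathcal L_*\le\mathcal L(w)+2\delta\|w\|_2/R\qquad\text{for every }w\in\mathbb R^n.\tag{17}$$

Insert $w=v+w^\circ$, where $v$ is an optimal profile and $w^\circ$ attains (4). Passing to the odd part, we may assume $\mathbb Ew^\circ=0$. Feasibility, Jensen's inequality and Lemma 2(ii) give
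$$\mathbb E\mathcal L(w)\le F(\ell_i)+\|v\|_1\le F(\ell_i)+C.$$
By (7), $\mathbb E\|w\|_2^2\le C$. Taking expectations in (17) finishes the proof. ∎

### Proof of Theorem 1

Lemmas 2 and 5, identity (16), and Gaussian concentration give $|V_i-F(\ell_i)|\le Ct$ with probability at least $1-Ce^{-t^2}$. With the same probability bound, $|\|z_i\|_2-\bar z|\le Ct$.

Consider a feasible $w$ with $\|w\|_1\le C\sqrt n$. By (G2), (G3) and Cauchy–Schwarz, its objective in (15) differs from $\|w\|_1$ by at most $Ct$. This applies to the minimizers of both problems and proves the tail bound.

Next, take an optimal profile on a cycle of length two, with second coordinate $x$. Then $N=1+x^2$ and $\mathcal E=(1-x)^2$. Lemma 1 gives
$$F(2)-F(1)\ge c\sqrt n\,\big(x^2+\gamma(1-x)^2\big)\ge c\gamma\sqrt n.$$

Finally, take an optimal profile on a cycle of length $\ell+1$. Its smallest coordinate $a$ satisfies $a^2\ge p^{\ell+1}\ge(c\gamma)^{\ell+1}$, by (5) and Lemma 2(iii). Delete a vertex other than $i$ that carries this value, and close the cycle. This lowers $N$ by $a^2$ and does not increase $\mathcal E$.

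Now replace each coordinate $x$ by $(1-\delta)x+\delta$, where $\delta=a^2/(4\ell)$. The new squared norm is at most $N-a^2+2\delta\ell\le(1-\delta)N$, because $N\le\ell+1$. The new value of $\mathcal E$ is at most $(1-\delta)\mathcal E$. Monotonicity and homogeneity of $\Psi$ give $F(\ell)\le\sqrt{1-\delta}\,F(\ell+1)$. The stated gap follows after decreasing $c$. ∎

### Proof of Theorem 2

By the preceding proof, with probability at least $1-n^{-11}$, every minimizer $w$ of (15), for every $i$, satisfies
$$\|w\|_2\le R,\qquad \|w\|_1\le F(\ell_i)+C\sqrt{\log n}.$$

Let $\mathcal W_i$ consist of the vertices within distance $C_2\log n$ of $i$ on its cycle. For each $j$, cover $\mathcal C_R$ by compact convex subsets that confine every coordinate in $\mathcal W_i\cup\{j\}$ to an interval of length $1/n$. Over all $i,j$, this takes $\exp(O(\log^2n))$ sets. By Lemma 5 and concentration, with probability at least $1-n^{-11}$, all of them satisfy $P_{\mathcal C}\ge\min_{\mathcal C}\psi-C\log n$.

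Choose a set containing $w$. Since $P_{\mathcal C}\le\|w\|_1$, it contains a vector $v$ with $\psi(v)\le F(\ell_i)+C\log n$. Lemma 2(i) then gives a parameter $p=p(j)$ such that
$$\psi(v^{i,p})\le F(\ell_i)+C\log n,\qquad |w_l-v_l^{i,p}|\le C\eta\quad(l\in\mathcal W_i\cup\{j\}).\tag{18}$$

For large $n$, the first bound is at most $2F(\ell_i)$. Thus $\sum_{0\le t\le\ell_i/2}p^{2t}\le N(v^{i,p})\le C$, with $C$ independent of $C_2$. Either $\ell_i$ is bounded or $p\le1-c$. The profile at distance $t$ is at most $2p^t$, so for large $C_2$ it is at most $1/n$ outside $\mathcal W_i$.

Hence $|w_j|\le C\eta$ for all $j\notin\mathcal W_i$, and $p_i=p(i)$ works for every coordinate. The ratios $\|z_j\|_2/\|z_i\|_2$ are all $1+O(\sqrt{\log n/n})$ with probability at least $1-n^{-11}$. This transfers the estimate to $\widehat A$.

Finally, $\gamma\ge C\eta$ means $\gamma^2\sqrt n\ge C^2\log n$. Then (18) and Lemma 2(iii) give $p_i\ge c\gamma$. ∎

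### Proof of Theorem 3

Part (a) follows from Theorem 1 with $t=4\sqrt{\log n}$ and a union bound.

For (b), we find a mismatch along whose direction the other data are unusually spread out. All estimates below hold with probability $1-o(1)$.

*Resampling.* Fix $J\subset S_*$ of size $\lfloor n^{1/8}\rfloor$ whose elements lie on different cycles or at distance greater than $\log^2n$. Let $u_l$ be column $l$ of $G_0$. These vectors are i.i.d. standard Gaussian and independent of $G_\pm$.

Apply Gram–Schmidt to $(u_j)_{j\in J}$ to obtain orthonormal vectors $f_j$, and put
$$\chi_j^2=\sum_{l\notin J}\langle u_l,f_j\rangle^2.$$
Given $(u_j)_{j\in J}$, the vectors $(\langle u_l,f_j\rangle)_{l\notin J}$ are independent standard Gaussians. Their lengths $\chi_j$ are therefore i.i.d. and independent of their directions and of all remaining variables.

Replace these lengths by independent copies $\chi_j'$. The resulting data $G'$ have the law of $G$ and are independent of $(\chi_j)$. For $l\notin J$ we have $u_l=Uu_l'$, where
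$$U=I+\sum_{j\in J}(\chi_j/\chi_j'-1)f_jf_j^\top,\qquad \|U-I\|_{\rm op}\le C\sqrt{\log n/n}.$$
The columns in $J$ are unchanged. Also,
$$\big|\|z_l\|_2^2-\|z_l'\|_2^2\big|\le C\|U-I\|_{\rm op}|J|\log n=o(1)$$
for all $l$. Hence the weights in (15) change by a factor $1+o(1/n)$.

Let $i$ maximize $\chi_j$ over $J$, and put $a=\chi_i/\chi_i'-1$. By the Berry–Esseen theorem, each $\chi_j$ exceeds $\sqrt{n-|J|}+c\sqrt{\log n}$ with probability at least $n^{-1/10}$. Since $i$ is independent of $G'$, it follows that $a\asymp\sqrt{\log n/n}$. By the same independence, Theorem 1 and Lemma 1 give
$$c\sqrt n\le\mathsf{opt}_i'\le F(1)+C\gamma\sqrt n+(\log n)^{1/4}.\tag{19}$$

*Transferring the representation.* Let $w'$ solve (15) for $G'$ and the index $i$. Theorem 2 gives $|w_j'|\le C\eta$ for $j\in J\setminus\{i\}$. The component of $u_i$ orthogonal to $f_i$ has norm at most $n^{1/8}$. Therefore
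$$G_0w'=\sum_{j\in J}w_j'(I-U)u_j=-au_i+o(1),\qquad G_\pm w'=0,$$
where the error is in Euclidean norm. The blocks $\pm$ of column $i$ have norm $O(\sqrt m+\sqrt{\log n})$. Thus
$$\|G(w'+a\mathbf e_i)\|_2\le Ca\sqrt m+o(1).$$

Remove this residual using (G1), and divide by $1+a$. The result is feasible in (15), so for $m\le cd$,
$$\mathsf{opt}_i\le\frac{\mathsf{opt}_i'+Ca\sqrt m+o(1)}{1+a}\le\mathsf{opt}_i'-c_0\sqrt{\log n}.$$
If the constant in the hypothesis on $hm$ is small enough, (19) gives $\mathsf{opt}_i\le F(1)-\frac12c_0\sqrt{\log n}$. By Theorem 1, each correct pair scores this low with probability $o(1)$. Markov's inequality completes the proof. ∎

### Proof of Corollary 1

The hypothesis says that $\gamma\ge C\eta$. By Theorem 2, entries off the cycle have magnitude at most $C_1\eta$. Entries at the cycle neighbors have magnitude at least $p_i-C_1\eta>C_1\eta$. This proves (i).

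A profile is nonincreasing in the distance from $i$. For $\ell\ge C$, its drop from distance one to distance two is
$$\frac{(1-p_i)(p_i-p_i^{\ell-2})}{1+p_i^\ell}\ge c\gamma>2C_1\eta.$$
This proves (ii).

For (iii), the sums over a cycle satisfy $\sum y_j=B^\top\sum x_j$. The sums of the predictors over $d$ distinct cycles span $\mathbb R^d$ almost surely. ∎

### Proof of Corollary 2

By Theorem 3(a), we may replace $\bar B$ by $h^{-1}\sum_{l\notin S_*}x_ly_l^\top$, which is independent of the mismatched pairs. Second moments give $\langle\bar B,B\rangle=m(1+o_{\mathbb P}(1))$ and $\|\bar B\|_F=O_{\mathbb P}(\sqrt{nm/h})$.

For $i,j\in S_*$, the Gaussian quadratic form $x_j^\top\bar By_i$ has conditional mean $\langle\bar B,B\rangle\mathbf 1\{j=\pi(i)\}$. By the Hanson–Wright inequality, all deviations from these means are at most $C\|\bar B\|_F\log n$ with probability $1-o(1)$. This is $o_{\mathbb P}(m)$, because $hm/n\ge\sqrt n$. ∎
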